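# Learning a finite ergodic reaction network can take triply exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Klus, Conrad and Schütte proved that likelihood methods recover an identifiable stochastic reaction network on a finite irreducible state space as the observed trajectory becomes infinitely long. We determine how long the trajectory must be in the worst case. For bimolecular mass-action networks with $n$ species, at most $n$ initial molecules and rate constants in $[n^{-5},1]$, the answer is $2^{2^{2^{\Theta(n)}}}$. The lower bound applies to every estimator. It holds for networks that relax from their initial state in polynomial time, fire every reaction at an inverse polynomial rate, and contain fewer than seven molecules on average. The upper bound is attained by the estimators of Zhang et al. with small tuning parameters. Under a positive conservation law, the worst case becomes doubly exponential in a polynomial of $n$.

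**AMS subject classifications.** 92C42, 62M05, 60J27

## 1 Introduction

A fully observed trajectory of a stochastic reaction network shows the net effect of each reaction that occurs. The rate constants and the catalysts have to be inferred statistically. Zhang, Klus, Conrad and Schütte [1] do this by maximizing the likelihood, with an $l^1$ penalty when the reactions are unknown. For ergodic systems with finitely many states, and under identifiability and some technical conditions, they prove consistency and asymptotic normality as the observation time $T$ tends to infinity.

We ask how far these limit theorems can be turned into finite-time guarantees. A bimolecular network with $n$ species has polynomially many parameters, which are shared by all states. One might therefore expect polynomial time to suffice, at least when the chain mixes rapidly and every reaction is seen often. This expectation fails by three exponentials. Write $\exp_3(s)=2^{2^{2^s}}$. Under the assumptions in the abstract, which Sections 2 and 3 make precise, the worst-case time $T^*(n)$ needed to identify the reactions satisfies
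$$
\tfrac13\exp_3(cn)\le T^*(n)\le \exp_3(n+C\log n)
$$
for large $n$. Throughout, $c$ and $C$ denote positive absolute constants.

We now place this result among earlier work. Enciso, Erban and Kim [2] give conditions under which the transition rates determine a network. Choi, Kang and Rempala [3] single out the detection of catalysts as a difficulty and address it by logistic regression. For unstructured Markov chains, the cost of estimation is governed by the smallest stationary probability [4], and rapid mixing need not reduce it [5]. In those models, however, each rare state has its own parameters. We know of no earlier superpolynomial lower bound, in terms of $n$, for fully observed mass-action networks.

Several of our tools come from the theory of Petri nets. Producing doubly exponential copy-numbers by repeated squaring is due to Lipton [6] and, for reversible systems, to Mayr and Meyer [7]. Our scheme in Subsection 4.1 is a variant of theirs. Running a program on one leader molecule, with slow reactions as unreliable tests for absence, follows Soloveichik et al. [8]. Our bound on the state space uses Rackoff's argument [9] as sharpened by Künnemann et al. [10]. Doubly exponential bounds for mutually reachable states are also known from Leroux [11].

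The contributions are as follows. Firstly, we arrange the squaring scheme so that its states form a tree, in which the way back to the root can be read from the presence or absence of species. This yields a hard network that relaxes in polynomial time. Secondly, we make every reaction of this network frequent without making it easier to learn. Thus no hypothesis on sparsity, relaxation rate, firing rates or moments of the kind in Theorem 1 can give a better guarantee. Thirdly, we prove a finite-time error bound for both estimators of [1], which matches the lower bound up to the constant in the top exponent.

Some questions are left aside. The examples are engineered, and we make no claim about typical biochemical networks. We do not determine the best constant $c$. The relaxation rate in Theorem 1 is valid for all initial states, but the prefactor is small only for suitable ones, including the state where the experiment starts. Rapid relaxation and detailed balance are obtained in two separate examples.

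Sections 2 and 3 describe the model and the learning tasks. Section 4 contains the examples and lower bounds, and Section 5 the upper bound. The proofs are in Appendices A–C.

## 2 Bimolecular networks: forward problem

A state is a vector $x\in\mathbb N^n$, also written as a sum of molecules, and $|x|$ is the sum of its entries. A *bimolecular* reaction is a pair $y\to y'$ of distinct vectors in $\mathbb N^n$ with $|y|,|y'|\le2$. With rate constant $\kappa$, it changes $x$ to $x-y+y'$ at rate $\kappa\varphi(x)$, where
$$
\varphi(x)=\prod_{k=1}^n x^{(k)}(x^{(k)}-1)\cdots(x^{(k)}-y^{(k)}+1).
$$
It is *enabled* at $x$ if $x\ge y$. Reactions with the same vector $y'-y$ form a *channel*, and $a_i^*(x)$ denotes the total rate of channel $i$. A network is *conservative* if some $w\in(0,\infty)^n$ satisfies $w\cdot y=w\cdot y'$ for all its reactions.

Let $X(t)$ be the resulting Markov chain started at $x_0$, let $\mathcal L$ be its generator, and let $\mathbb X$ be the set of states reachable from $x_0$. The first assumption below combines Assumptions 1 and 2 of [1]. The second excludes difficulties caused merely by extreme parameters.

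**Assumption 1.** The set $\mathbb X$ is finite and irreducible. Its stationary distribution is denoted by $\pi$.

**Assumption 2.** We have $n\ge2$ and $|x_0|\le n$, and all nonzero rate constants lie in $[n^{-5},1]$.

## 3 The two learning tasks: inverse problem

The learner receives the trajectory on $[0,T]$ and a *dictionary* of $N\geq1$ distinct bimolecular reactions, which contains the true ones. Let $\varphi_j$ be their mass-action functions and $\omega^*\in[0,1]^N$ their true rate constants. For each of the $K$ channels, let $\mathcal I_i$ index its candidate reactions, and put
$$
f_i(x;\omega)=\sum_{j\in\mathcal I_i}\omega_j\varphi_j(x),\qquad\text{so that}\quad a_i^*(x)=f_i(x;\omega^*).
$$
Let $T_x$ be the time spent at $x$, and let $J_{x,i}$ be the number of jumps from $x$ through channel $i$. Put $G_\epsilon(u)=\epsilon\ln(1+e^{u/\epsilon})$ and $G_0(u)=\max(u,0)$. The estimators of [1] minimize
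$$
\Phi(\omega)=\frac1T\sum_{x,i}\Big[T_x\,G_\epsilon(f_i(x;\omega))-J_{x,i}\ln G_\epsilon(f_i(x;\omega))\Big]+\lambda\|\omega\|_1 \tag{1}
$$
over a set $\Omega$, with the convention $0\ln0=0$.

* In **task 1**, the dictionary consists of the true reactions, $\Omega=[0,\infty)^N$, and $\epsilon=\lambda=0$.
* In **task 2**, the dictionary may be larger, $\Omega=\mathbb R^N$, and $\epsilon,\lambda>0$.

In both tasks $\omega^*$ is an interior point of $\Omega$. The next condition corresponds to Assumptions 3 and 5 of [1].

**Assumption 3.** The only $\omega\in\Omega$ with $G_0(f_i(x;\omega))=a_i^*(x)$ for all $i$ and all $x\in\mathbb X$ is $\omega^*$.

We define $T^*(n)$ as the infimum of the times $T$ for which some estimator returns the set of true reactions with probability at least $2/3$, in every instance of task 2 with $n$ species that satisfies Assumptions 1–3.

The lower bounds use Le Cam's two-point argument. If two networks have trajectory laws $\mathbf P^T$ and $\widetilde{\mathbf P}^T$, then the error probabilities of any test between them sum to at least $1-\|\mathbf P^T-\widetilde{\mathbf P}^T\|_{\rm TV}$.

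## 4 Examples

### 4.1 A reaction scheme whose states form a tree

We begin with a reversible scheme that has no rates and is not yet bimolecular. Left to right is called *forward*, or $+$, and right to left *backward*, or $-$. Level $0$ consists of
$$
S_0\rightleftharpoons Y_0+D_1,\qquad R_0+D_1\rightleftharpoons Y_0+D_2,\qquad R_0+D_2\rightleftharpoons F_0 .
$$
Each level $i\ge1$ has ten new species and the reactions
$$
\begin{array}{ll@{\qquad}ll}
\text{(A1)}& S_i\rightleftharpoons A_i+S_{i-1} & \text{(M3)}& M_i+R_i\rightleftharpoons M_i+R_{i-1}\\
\text{(A2)}& A_i+Y_{i-1}\rightleftharpoons A_i+R_{i-1}+U_i & \text{(M4)}& M_i+F_{i-1}\rightleftharpoons L_i+V_i\\
\text{(A3)}& A_i+F_{i-1}\rightleftharpoons L_i & \text{(B1)}& L_i\rightleftharpoons B_i+S_{i-1}\\
\text{(M1)}& L_i+U_i\rightleftharpoons M_i+S_{i-1} & \text{(B2)}& B_i+Y_{i-1}+V_i\rightleftharpoons B_i+R_{i-1}\\
\text{(M2)}& M_i+Y_{i-1}\rightleftharpoons M_i+Y_i & \text{(B3)}& B_i+F_{i-1}\rightleftharpoons F_i .
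\end{array}
$$
The scheme $\Sigma_i$ consists of levels $0,\dots,i$ and the *tick* $Y_i\rightleftharpoons R_i$, which is counted in level $i$. The ticks of lower levels are not included. Let $\mathcal T_i$ be the graph of states reachable from the one-molecule state $S_i$, with an edge for each application of a reversible reaction.

Informally, level $i-1$ is a subroutine that ticks $e$ times between its start $S_{i-1}$ and its finish $F_{i-1}$. Phase A uses it to make $e$ molecules $U_i$. Phase M runs it once for each $U_i$, passes its ticks upward, and turns $U_i$ into $V_i$. Phase B uses it to remove the $e$ molecules $V_i$. Level $i$ therefore ticks $e^2$ times.

**Lemma 1.** *The graph $\mathcal T_i$ is a finite tree containing the one-molecule states $S_i$ and $F_i$, and no other state of it contains either species. It has exactly $e_i=2^{2^i}$ tick edges. The path from $S_i$ to $F_i$ crosses all of them forward.*

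The tree has many dead ends, but there is a simple rule for navigating it. Given a state $z$ and a sign $\sigma$, put $s_i=\sigma$ and, for $j=i,\dots,1$,
$$
s_{j-1}=\begin{cases}+&\text{if $z$ contains $A_j$ and $V_j$,}\\ -&\text{otherwise, if $z$ contains $B_j$ and $U_j$,}\\ s_j&\text{in all other cases.}\end{cases}\tag{2}
$$
The *preferred direction* of a level $j$ reaction at $z$ is $s_j$, with two exceptions. It is $+$ for (A1)–(A3) when $V_j$ is present, and $-$ for (B1)–(B3) when $U_j$ is present.

**Lemma 2.** *Let the target be $S_i$ if $\sigma=-$, and $F_i$ if $\sigma=+$. A reaction enabled at $z\in\mathcal T_i$ leads closer to the target if and only if it is applied in its preferred direction.*

Now fix $m\ge1$ and a new species $Q$. Let $\Sigma$ be the scheme $\Sigma_m$ with its top reaction (B3) changed to $B_m+F_{m-1}\rightleftharpoons F_m+Q$. Start it at $z_0=S_m+Q$. Its state graph $\mathcal T$ is a copy of $\mathcal T_m$, rooted at $z_0$. Every state contains exactly one $Q$, except for $z^*=F_m+2Q$.

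Let $d(z)$ be the distance from the root. Each reaction changes the number of molecules by at most one, so
$$
|z|\le d(z)+2,\qquad d(z^*)\ge e_m. \tag{3}
$$

### 4.2 Example 1: rapid relaxation and frequent reactions

The first network walks on $\mathcal T$ with a strong drift toward the root. Each step is made by the following procedure, called a *round*.

1. Toss six fair coins. If all show heads, select at random a reaction of $\Sigma$ and a direction, each choice having positive probability, and go to step 3.
2. Set $s_m=-$. For $j=m,\dots,0$, test the presence of each species occurring in the reactions of level $j$. If the answers show a reaction of that level enabled in its preferred direction, select the first such reaction and go to step 3. Otherwise compute $s_{j-1}$ from the answers by (2), or stop if $j=0$.
3. Test the presence of each reactant of the selected reaction, and stop if any answer is no. Otherwise remove the reactants one at a time, add the products one at a time, and stop.

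Step 2 only needs to remember $j$, $s_j$ and at most 15 answers. The round is therefore an acyclic flow chart with $O(m)$ nodes, one start node $q_0$ and one end node. Its nodes have the types listed in Table 1.

Subdivide every edge of the chart by a choice node with a single successor. The chart then has no parallel edges, and its nodes have a colouring $\chi(q)\in\{0,1\}$ in which neighbours differ.

For each node $q$, introduce species $q,\bar q,P_q,P_q',P_q'',H_q$. Also introduce $O,O',E_0,E_1$. Including those of $\Sigma$, there are at most $C_0m$ species, for an absolute constant $C_0\ge64$. Given $n\ge C_0$, take $m=\lfloor n/C_0\rfloor$ and add inert species to bring the total to $n$. Put
$$
\theta=n^{-2},\qquad \eta=n^{-4}.
$$
All unmarked rate constants below equal $1$.

**Table 1.** Reactions of a node $q$ with successors $q'$ and $q''$.

| Type of $q$ | Reactions |
|---|---|
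| choice | $q\to\bar q'$ for each of the one or two successors |
| add $Z$ | $q\to\bar q'+Z$ |
| remove $Z$ | $q+Z\to\bar q'$ |
| test $Z$ | $q+Z\to\bar q'+Z$ (yes), $\quad q\xrightarrow{\theta}\bar q''$ (no) |
| end | $q\to O$ |

A round is started by the first reaction below, and each node is entered through a *gate*, given by the second:
$$
O\xrightarrow{\eta}\bar q_0,\qquad \bar q+E_{\chi(q)}\to q+E_{\chi(q)}. \tag{4}
$$

Many nodes are hardly ever used in rounds. We therefore give each node $q$ other than the end a *drill*, which executes that node alone and then undoes its effect. Let $Z_q$ be the species that $q$ tests or removes, and let $Z_q'$ be the species that it tests or adds. Either is read as $\emptyset$ if there is no such species. With $E=E_{1-\chi(q)}$, the drill consists of
$$
\begin{gathered}
O\xrightarrow{\eta/n}P_q,\qquad P_q+E\to P_q'+H_q,\qquad P_q'\to\bar q+Z_q,\\
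\bar q'+H_q\to P_q''+E\quad\text{for each successor }q',\qquad P_q''+Z_q'\to O .
\end{gathered}\tag{5}
$$
Removing $E$ closes the gates of the successors, so the chart halts after one node.

The unknown part of the network is
$$
O\xrightarrow{(1-\alpha)\eta}O',\qquad O+Q\xrightarrow{\alpha\eta}O'+Q,\qquad O'\to O. \tag{6}
$$
Let $\mathcal N_\alpha$ consist of Table 1 and (4)–(6), started at $x_0=O+E_0+E_1+z_0$. The reactions of $\Sigma$ are only simulated and are not part of $\mathcal N_\alpha$. The dictionary is the list of reactions in Table 1 and (4)–(6), and $\mathbf P_\alpha^T$ is the law of the trajectory on $[0,T]$.

**Theorem 1.** *Let $n\ge C_0$ and $\alpha,\alpha'\in\{0,\frac13,\frac23,1\}$. The bimolecular networks $\mathcal N_\alpha$ have the following properties.*

1. *They have a common state space and satisfy Assumptions 1–3. In $\mathcal N_0$ and $\mathcal N_1$, every channel contains exactly one reaction.*
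2. *All nonzero eigenvalues of $\mathcal L$ have real part at most $-1/(8n^4)$, and*
$$\|\mathbf P(X(t)\in\cdot\,)-\pi\|_{\rm TV}\le\tfrac32e^{-t/(8n^4)}.$$
3. *Every reaction with a nonzero rate constant fires at a stationary rate of at least $n^{-8}$.*
4. *For all $t$ we have $\mathbf E\,2^{|X(t)|}\le96$. In particular, $\mathbf E|X(t)|<7$.*
5. *For all $T$ we have $\|\mathbf P_\alpha^T-\mathbf P_{\alpha'}^T\|_{\rm TV}\le T/\exp_3(cn)$.*

Suppose that $T<\frac13\exp_3(cn)$. Comparing $\alpha=0$ with $\alpha=1$ shows that no method can decide, with success probability $2/3$, whether $Q$ catalyses $O\to O'$. Comparing $\alpha=\frac13$ with $\alpha=\frac23$ shows that in task 1 no method can achieve relative error below $1/3$ with that probability.

**Remark 1.** Part 5 also holds for independent trajectories from $x_0$ of total length $T$, by subadditivity of total variation. Partial or discrete observation cannot increase the distance, and enlarging the dictionary cannot help the learner.

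**Remark 2.** The obstruction is also present in the limiting covariance $\mathcal F^{-1}$ of [1, Proposition 5]. Take $\alpha=\frac13$ and $x^*=O+E_0+E_1+z^*$. Let $u$ have entries $1$ and $-1$ at the first two reactions of (6), and $0$ elsewhere. Then
$$u^\top\mathcal Fu=\frac{\pi(x^*)}{(1+\alpha)\eta}\le \frac{2n^4}{\exp_3(cn)}$$
by (3) and (9) below. By the Cauchy–Schwarz inequality, each of these two rate constants has asymptotic variance at least $\exp_3(cn)/(2n^4)$.

### 4.3 Example 2: detailed balance with unit rates

Example 1 uses irreversible reactions and separated time scales. Neither is needed for the lower bound itself. In $\Sigma$, change the tick to $Y_m\rightleftharpoons R_m+W$, where $W$ is a new species. At every level, replace (A2) and (B2) by
$$
\begin{aligned}
&A_i+Y_{i-1}\rightleftharpoons\hat A_i+U_i,&&\hat A_i\rightleftharpoons A_i+R_{i-1},\\
&B_i+Y_{i-1}\rightleftharpoons\hat B_i,&&\hat B_i+V_i\rightleftharpoons B_i+R_{i-1}.
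\end{aligned}
$$
Form two networks by adding either $O\rightleftharpoons O'$ or $O+Q\rightleftharpoons O'+Q$. Give all reactions rate constant $1$, and start at $O+S_m+Q$. The dictionary is the union of the two lists of reactions.

**Theorem 2.** *These two reversible bimolecular networks have $n=12m+10$ species and satisfy Assumptions 1–3. They obey detailed balance with respect to the same stationary distribution. Their trajectory laws on $[0,T]$ are at total variation distance at most $T/(2^{2^m})!\le T/\exp_3(m)$.*

### 4.4 Example 3: a conservative network

Conservation laws are a common reason for a finite state space. To obtain a conservative example, replace the levels of Subsection 4.1 by
$$
S_0\rightleftharpoons F_0,\qquad S_i\rightleftharpoons A_i+S_{i-1},\qquad A_i+F_{i-1}\rightleftharpoons B_i+S_{i-1},\qquad B_i+F_{i-1}\rightleftharpoons F_i. \tag{7}
$$
As before, the last reaction of level $m$ also produces $Q$. Take every preferred direction to be backward, and carry out the construction of Subsection 4.2.

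**Proposition 1.** *The resulting networks are conservative. They satisfy Theorem 1 with $2^{2^{cn}}$ in place of $\exp_3(cn)$.*

## 5 Finite-time analysis of the two learning tasks

We now show that the examples are essentially the worst possible. The starting point is that finiteness and irreducibility together limit the copy-numbers.

**Lemma 3.** *Under Assumptions 1 and 2, every entry of every $x\in\mathbb X$ is smaller than $(2n(n+2))^{2^n}$.*

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and put $\Gamma=\exp_3(n+C\log n)$ with $C$ sufficiently large. Let $\delta\in(0,1)$ and $T\ge\Gamma/\delta$. In task 2, let $\epsilon,\lambda\le1/T$. Then, in either task, with probability at least $1-\delta$ the function (1) has a minimizer on $\Omega$, and every minimizer $\hat\omega$ satisfies*
$$
\|\hat\omega-\omega^*\|_\infty\le\sqrt{\Gamma/(\delta T)} .
$$
*For conservative networks, the same holds with $\Gamma=2^{2^{Cn^2}}$.*

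Take $\delta=1/3$ and $T=15n^{10}\Gamma$. The error is then below $n^{-5}/2$, so the entries of $\hat\omega$ that exceed $n^{-5}/2$ are exactly those of the true reactions. Combining this with Theorem 1 and Proposition 1, and enlarging $C$, gives the following.

**Corollary 1.** *For all $n\ge C_0$,*
$$\tfrac13\exp_3(cn)\le T^*(n)\le\exp_3(n+C\log n).$$
*If the definition of $T^*(n)$ is restricted to conservative networks, the bounds become $\frac13 2^{2^{cn}}$ and $2^{2^{Cn^2}}$.*

## Appendix A. Properties of the trees $\mathcal T_i$

**Proof of Lemma 1.** Call the species $S_j,F_j,Y_j,R_j,L_j$ *heads*. Each side of each reaction contains exactly one head, and hence so does every reachable state.

The graph $\mathcal T_0$ is the path
$$S_0,\quad Y_0+D_1,\quad R_0+D_1,\quad Y_0+D_2,\quad R_0+D_2,\quad F_0,$$
which has the required properties.

Let $i\ge1$. Drop the index $i$, and write $S'=S_{i-1}$, $F'=F_{i-1}$ and $e=e_{i-1}$. For $z\in\mathcal T_{i-1}$, let $p(z)$ be the number of tick edges between $S'$ and $z$. By induction, $p$ increases by one along every forward tick and is constant along all other edges. Moreover, $\{p\ge k\}$ is a subtree containing $F'$, and $\{p\le k\}$ is a subtree containing $S'$. For $0\le k\le e$, define
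$$
\begin{aligned}
\mathsf L_k&=L+(e-k)U+kV,\\
\mathsf A_k(z)&=A+z+(p(z)-k)U+kV&&(p(z)\ge k),\\
\mathsf M_k(z)&=M+z+(e-k)U+(k-1)V&&(k\ge1),\\
\mathsf B_k(z)&=B+z+(e-k)U+(k-p(z))V&&(p(z)\le k).
\end{aligned}
$$
In the last three families, the reactions of lower levels move $z$ along the non-tick edges of $\mathcal T_{i-1}$. We list the effects of all level $i$ reactions, using that $z$ contains $S'$ or $F'$ only if it equals that state.

* Reaction (A2) supplies exactly the tick edges inside $\{p\ge k\}$, because its backward direction needs a molecule $U$. Thus $\mathsf A_k$ is a copy of that subtree. Reaction (A3) joins $\mathsf A_k(F')$ to $\mathsf L_k$. The state $\mathsf A_k(S')$ exists only for $k=0$, and (A1) joins it to $S$.
* Reactions (M2) and (M3), with the new tick between them, replace each tick edge of $\mathcal T_{i-1}$ by a path of three edges. The two inner states have heads $Y$ and $R$, and no other reaction is enabled at them. Including these states, $\mathsf M_k$ is a subdivided copy of $\mathcal T_{i-1}$. Reaction (M1) joins $\mathsf L_{k-1}$ to $\mathsf M_k(S')$, and (M4) joins $\mathsf M_k(F')$ to $\mathsf L_k$.
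* Reaction (B2) supplies exactly the tick edges inside $\{p\le k\}$, because its forward direction needs a molecule $V$. Thus $\mathsf B_k$ is a copy of that subtree. Reaction (B1) joins $\mathsf L_k$ to $\mathsf B_k(S')$. The state $\mathsf B_k(F')$ exists only for $k=e$, and (B3) joins it to $F$.

Consequently, $\mathcal T_i$ consists of the chain of trees
$$
S,\ \mathsf A_0,\ \mathsf L_0,\ \mathsf M_1,\ \mathsf L_1,\ \dots,\ \mathsf M_e,\ \mathsf L_e,\ \mathsf B_e,\ F,
$$
together with the dead ends $\mathsf A_k$ for $k>0$ and $\mathsf B_k$ for $k<e$. Each dead end is attached to $\mathsf L_k$ by one edge, so $\mathcal T_i$ is a finite tree. Each $\mathsf M_k$ contains $e$ new ticks, all crossed forward on the way from $S$ to $F$. There are $e^2=e_i$ ticks in total. ∎

**Proof of Lemma 2.** The case $i=0$ is clear. For $i\ge1$, we use the description above.

On a dead end $\mathsf A_k$ and its attaching edge, $V$ is present. The way to either target passes through $\mathsf A_k(F')$, so it uses (A2) and (A3) forward. Inside $\mathsf A_k$, rule (2) gives $s_{i-1}=+$.

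On a dead end $\mathsf B_k$ and its attaching edge, $U$ is present. The way to either target passes through $\mathsf B_k(S')$, so it uses (B2) and (B1) backward. Inside $\mathsf B_k$, rule (2) gives $s_{i-1}=-$.

All remaining level $i$ edges lie on the path from $S$ to $F$ and are oriented forward along it. Neither exception applies to them, so their preferred direction is $\sigma$, as required. Inside $\mathsf A_0$, $\mathsf M_k$ and $\mathsf B_e$, the way to the target passes through the copy of $S'$ if $\sigma=-$, and through that of $F'$ if $\sigma=+$. There (2) gives $s_{i-1}=\sigma$.

This proves the claim for level $i$. In every copy, $s_{i-1}$ names the correct exit, so the claim for lower levels follows by induction. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 1.**

*The state space.* Call $O,O',q,\bar q,P_q,P'_q,P''_q$ *leaders*. Every reaction converts one leader into another, so exactly one is always present. Call $[z]=O+E_0+E_1+z$, for $z\in\mathcal T$, a *rest state*. Three kinds of excursion start from $[z]$.

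* A visit to $O'$ returns to $[z]$.
* A drill for $q$ replaces $E$ by $H_q$, supplies $Z_q$, passes the gate of $q$ and executes $q$. The next gate is closed, so the only enabled reaction is $\bar q'+H_q\to P''_q+E$. The species of $\Sigma$ now form $z+Z'_q$, and the last reaction of (5) restores $[z]$.
* In a round, both $E_0$ and $E_1$ are present and no $H_q$ is, so the leader follows the chart. A positive answer to a test is always correct, and the reactants of each reaction of $\Sigma$ are distinct species. Hence no removal is blocked, and the round ends at $[z']$ with $z'$ equal or adjacent to $z$. By step 1, every neighbour has positive probability.

Thus $\mathbb X$ is finite and irreducible. It does not depend on $\alpha$, since $Q$ is present in every rest state. No excursion repeats a leader before returning to $O$, so it visits fewer than $n$ other states. Each of these has total jump rate at least $\theta$.

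*Part 1.* Assumption 2 is clear from the construction. Apart from the first two reactions of (6), a reaction is determined by the leaders it consumes and produces. It is therefore alone in its channel. It is also enabled somewhere, as shown under part 3, so its coefficient is identifiable.

The channel from $O$ to $O'$ has propensity $\eta$ at $x_0$ and $(1+\alpha)\eta$ at $x^*=[z^*]$. Both are positive, so its coefficients must satisfy $\omega+\omega'=\eta$ and $\omega+2\omega'=(1+\alpha)\eta$. These equations determine them, which proves Assumption 3.

*A drift inequality.* We use the Foster–Lyapunov method [12]. A test answers falsely with probability at most $\theta$, and a round contains at most $n$ tests. Except on an event of probability at most $\frac1{64}+n\theta\le\frac1{32}$, the round therefore performs step 2 and receives only correct answers. By Lemma 2, it then moves $z$ to its parent, or leaves $z$ unchanged if $z=z_0$.

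Put $\mu=\eta/4$, and let $\tau\ge0$ be the first time at a rest state. Writing $d([z])=d(z)$, define
$$
\mathcal V(x)=\mathbf E_x\big[e^{\mu\tau}\,2^{d(X(\tau))}\big].
$$
Conditioning on the jump chain gives
$$
\mathbf E_xe^{\mu\tau}\le(1-\mu/\theta)^{-n}\le\Big(1-\frac1{4n}\Big)^{-1}\le1+\frac1{128}.
$$
Thus $1\le\mathcal V<\infty$ and $\mathcal V([z])=2^{d(z)}$. Conditioning on the first jump shows that $\mathcal L\mathcal V=-\mu\mathcal V$ away from the rest states.

Let $\Delta\in\{-1,0,1\}$ be the change of $d$ in an excursion. Starting just after its first jump, we have $\mathbf E[e^{\mu\tau}2^\Delta]\le\mathbf E\,2^\Delta+\frac1{64}$. Excursions start at total rate at most $4\eta$. Only rounds can have $\Delta\ne0$, and they start at rate $\eta$. Therefore
$$
\frac{\mathcal L\mathcal V([z])}{\mathcal V([z])}\le\eta\big(\mathbf E_{\rm round}\,2^\Delta-1\big)+\frac{\eta}{16}.
$$
The expectation is at most $\frac12+\frac1{16}$ for $z\ne z_0$, and at most $1+\frac1{16}$ for $z=z_0$. Since $\mathcal V(x_0)=1$, we obtain
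$$
\mathcal L\mathcal V\le-\mu\mathcal V+\tfrac32\mu\,\mathbf 1_{x_0}. \tag{8}
$$
Gronwall's inequality, and integration of (8) against $\pi$, give
$$
\mathbf E_{x_0}\mathcal V(X(t))\le\tfrac32,\qquad 1\le\pi(\mathcal V)\le\tfrac32\pi(x_0). \tag{9}
$$

*Part 2.* Run two independent copies of the chain until the first time $\zeta$ at which both are at $x_0$. By (8), the function $\mathcal V(x)\mathcal V(y)$ has drift at most $-\frac\mu2\mathcal V(x)\mathcal V(y)$ unless $x=y=x_0$. Hence
$$\mathbf P_{x,y}(\zeta>t)\le\mathcal V(x)\mathcal V(y)e^{-\mu t/2}.$$
Averaging over $y$ with law $\pi$ gives
$$
\|\mathbf P_x(X(t)\in\cdot\,)-\pi\|_{\rm TV}\le\tfrac32\mathcal V(x)\,e^{-t/(8n^4)}\qquad(x\in\mathbb X).
$$
An eigenfunction with nonzero eigenvalue has $\pi$-mean zero, so this also proves the bound on the eigenvalues.

*Part 3.* By (9), $\pi(x_0)\ge2/3$. Each drill therefore starts from $x_0$ at a long-run rate of at least $\frac23n^{-5}$. In such a drill, a tested species has one or two copies, so each branch has probability at least $\theta/3$. The reactions of the node, its gate and its drill thus all fire at rate at least $\frac29n^{-7}\ge n^{-8}$.

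The start reaction, the end reaction and the end gate occur once per round, hence at rate at least $\frac23\eta$. Each reaction in (6) with nonzero rate constant fires at rate at least $\frac29\eta$.

*Part 4.* If an excursion through $x$ ends at $[z']$, then $|x|\le|z'|+4\le d(z')+6$ by (3). Hence $2^{|x|}\le64\,\mathcal V(x)$. Now apply (9) and Jensen's inequality.

*Part 5.* The generators for $\alpha$ and $\alpha'$ differ only in one transition rate, out of $x^*$, and by at most $\eta$. Couple the chains so that they move together until the excess rate produces a jump. By (9) and (3), the probability of separation before time $T$ is at most
$$
\eta\int_0^T\mathbf P(X(t)=x^*)\,dt\le\tfrac32\eta T\,2^{-d(z^*)}\le T/\exp_3(m).
$$
Finally, $m\ge n/(2C_0)$. ∎

**Proof of Theorem 2.** Adding $W$ does not change the tree. Its copy-number simply records the number of ticks between the root and the current state.

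The substitutions $\hat A_i\mapsto A_i+R_{i-1}$ and $\hat B_i\mapsto B_i+Y_{i-1}$ turn each new reaction into either the identity or the reaction it replaced. Ignoring $O$ and $O'$, they therefore map the reachable states into the tree, with finite fibres. Conversely, each replaced reaction can be performed in two steps. Since $Q$ is always present, both networks have the same finite state space, and it is irreducible by reversibility.

For any reaction $y\to y'$ enabled at $x$, we have $\varphi(x)/x!=1/(x-y)!$, where $x!=\prod_k x^{(k)}!$. The reverse transition gives the same value. Both networks thus obey detailed balance with the familiar product form $\pi(x)\propto1/x!$; see [13].

Outside the two channels between $O$ and $O'$, the reactions have distinct state change vectors, and each is used on the way to $z^*$. Each of those two channels is active both with one molecule $Q$ and with two. This gives Assumption 3, as in the preceding proof.

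The generators differ only at $O+F_m+2Q+e_mW$ and $O'+F_m+2Q+e_mW$. At each of these states, one transition rate differs by $1$. For either state $x$, stationarity gives
$$\mathbf P_{x_0}(X(t)=x)\le\frac{\pi(x)}{\pi(x_0)}=\frac1{2\,e_m!}.$$
The coupling used above bounds the distance by $T/e_m!$. Since $e_m\ge4$, we have $e_m!\ge2^{e_m}$. ∎

**Proof of Proposition 1.** By induction, the state graph of (7) at level $i$ is a forward-oriented path, made of two copies of the previous path and three more edges. Hence backward reactions lead toward the root, and $d(z^*)\ge2^m$. The first inequality in (3) still holds, so the proof of Theorem 1 applies with this value of $d(z^*)$.

It remains to give conserved weights. Let $A_i$, $B_i$, $Q$ and the inert species have weight $1$. Let $S_i$ and $F_i$ have weight $i+1$, except that $F_m$ has weight $m$. All simulated reactions conserve these weights.

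Let $u(q)\ge0$ be the weight removed minus the weight added in step 3 before node $q$, with $u=0$ outside that step. Along every edge of the chart, $u(q')-u(q)=w(Z_q)-w(Z'_q)$. Give $O,O',E_0,E_1,P_q$ a common weight $w_0$, and put
$$
\begin{aligned}
w(q)=w(\bar q)&=w_0+u(q),& w(P'_q)&=w_0+u(q)+w(Z_q),\\
w(H_q)&=w_0-u(q)-w(Z_q),& w(P''_q)&=w_0-w(Z'_q).
\end{aligned}
$$
These weights balance Table 1 and (4)–(6), and they are positive for large $w_0$. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 3.** The first part is the covering argument of [9, 10], included to obtain explicit constants.

For a set $\Lambda$ of species, a $\Lambda$-path is a sequence of vectors in $\mathbb N^\Lambda$ obtained by applying reactions with all other species deleted. It is *covering* if its last vector is at least $x_0$ on $\Lambda$. Let $\ell_k$ be the least number with the following property: whenever $|\Lambda|\le k$ and a covering $\Lambda$-path starts at a given vector, so does one with at most $\ell_k$ vectors. Thus $\ell_0=1$.

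Let $|\Lambda|=k\ge1$. Call a vector *thin* if, for every $j\le k$, its $j$th smallest entry is less than $n+2\ell_{j-1}$. There are at most $k!\prod_{j<k}(n+2\ell_j)$ thin vectors, and a shortest covering path repeats no vector.

Suppose that such a path contains a vector that is not thin. Consider the first one, and choose $j$ so that its $j$th smallest entry is at least $n+2\ell_{j-1}$. Keeping only its $j-1$ smallest coordinates, we can find a covering continuation with at most $\ell_{j-1}$ vectors. The same reactions give a covering $\Lambda$-path, because each other coordinate loses at most $2$ per step and so stays at least $n+2$. With $b=2n(n+2)$, it follows that
$$
\ell_k\le k!\prod_{j<k}(n+2\ell_j)+\ell_{k-1}\le\prod_{j<k}(b\ell_j).
$$
By induction, $b\ell_k\le b^{2^k}$.

Now let $x\in\mathbb X$. Since $x_0$ is reachable from $x$, some $x'\ge x_0$ is reachable from $x$ in fewer than $\ell_n$ steps. If $x'\ne x_0$, the sequence of reactions leading from $x_0$ to $x'$ could be repeated indefinitely, and $\mathbb X$ would be infinite. Hence $x'=x_0$, and every entry of $x$ is less than $n+2\ell_n\le b^{2^n}$. ∎

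**Proof of Theorem 3.** Let $\nu\ge n+1$ be an integer exceeding all copy-numbers in $\mathbb X$. Put $s=|\mathbb X|\le\nu^n$ and $\beta=\nu^{17(s+N)}$. We first prove the assertion with $\Gamma=\beta^{21}$, and estimate $\beta$ at the end.

*Elementary bounds.* We have $K\le N\le(n+1)^4\le\nu^4$ and $\varphi_j\le\nu^2$. Total jump rates are at most $\nu^6$, and positive propensities are at least $\nu^{-5}$. From any state, any other is therefore reached within $s$ jumps with probability at least $\nu^{-11s}$. All mean hitting times are consequently at most $s\nu^{11s+5}\le\beta$. The numbers $Ks$ and $\|\omega^*\|_1$, the total jump rates and the reciprocals of the positive propensities are also at most $\beta$.

*Quantitative identifiability.* The next step is an error bound of Hoffman type [14]. Call a pair $(x,i)$ *active* if $a_i^*(x)>0$. Let $\Pi$ be the set of $u\in\mathbb R^N$ with $|f_i(x;u)|\le1$ for all active pairs and $f_i(x;u)\le1$ for all other pairs.

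Suppose that $u\ne0$ lies in the recession cone of $\Pi$. For small $t>0$, the vector $\omega^*+tu$ then belongs to $\Omega$ and contradicts Assumption 3. Hence $\Pi$ is a polytope. Each of its vertices solves a nonsingular integer system with entries bounded by $\nu^2$ and right-hand sides $\pm1$. Cramer's rule gives
$$
\|u\|_\infty\le N!\,\nu^{2N}\le\beta\qquad(u\in\Pi). \tag{10}
$$

*Occupation times.* Fix $x$, and let $h(y)\in[0,\beta]$ be the mean time to reach $x$ from $y$. Then $\mathcal Lh=-1+\gamma\mathbf 1_x$ with $1\le\gamma\le2\beta^2$. By Dynkin's formula,
$$
\xi_T=h(X(T))-h(x_0)+T-\gamma T_x
$$
is a martingale, and $\mathbf E\xi_T^2\le\beta^3T$. Since $T\ge4\beta$, the inequality $|\xi_T|\le T/4$ implies $T_x\ge T/(4\beta^2)$. By Chebyshev's inequality and a union bound,
$$
T_x/T\ge\beta^{-3}\quad\text{for all }x\in\mathbb X, \tag{11}
$$
except with probability $16\beta^4/T\le\delta/2$.

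*Empirical rates.* Each $J_{x,i}-a_i^*(x)T_x$ is a compensated counting process with second moment at most $\beta T$. By Markov's inequality, the sum of their squares is at most $\beta^4T/\delta$, except with probability $\delta/2$. From now on, we work on the event where this bound and (11) both hold. There
$$
\hat a_{x,i}=J_{x,i}/T_x\quad\text{satisfies}\quad|\hat a_{x,i}-a_i^*(x)|\le\rho:=\beta^5/\sqrt{\delta T}.
$$
Our hypotheses give $\beta^5\rho<1$ and $\epsilon,\lambda\le\rho^2$.

*The objective function.* Put $\Psi(a,g)=g-a-a\ln(g/a)$, with $\Psi(0,g)=g$ and $\Psi(a,0)=\infty$ for $a>0$. The inequality $\ln v\le v-1$ gives
$$
(\sqrt g-\sqrt a)^2\le\Psi(a,g),\qquad \Psi(a,g)\le(g-a)^2/g\quad(g>0).
$$
After subtracting a term independent of $\omega$, we may write
$$
\Phi(\omega)=\sum_{x,i}\frac{T_x}{T}\,\Psi\big(\hat a_{x,i},G_\epsilon(f_i(x;\omega))\big)+\lambda\|\omega\|_1 .
$$
Note that $0\le G_\epsilon-G_0\le\epsilon$. At $\omega^*$, an active pair has $\Psi\le\beta(\rho+\epsilon)^2\le4\beta\rho^2$. Any other pair has $\hat a_{x,i}=0$ and $\Psi\le\epsilon\le\rho^2$. Hence
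$$\Phi(\omega^*)\le4\beta^2\rho^2+\beta\rho^2\le\beta^3\rho^2.$$

Let $\omega\in\Omega$ satisfy $\Phi(\omega)\le\Phi(\omega^*)$, and put $g=G_\epsilon(f_i(x;\omega))$. By (11),
$$|\sqrt g-\sqrt{\hat a_{x,i}}|\le\beta^3\rho\le1.$$
Since $\hat a_{x,i}\le\beta+1$, this gives $|g-\hat a_{x,i}|\le\frac12\beta^4\rho$. Therefore
$$
|G_0(f_i(x;\omega))-a_i^*(x)|\le\beta^4\rho<1/\beta .
$$
For an active pair, this forces $f_i(x;\omega)>0$, so $|f_i(x;\omega-\omega^*)|\le\beta^4\rho$. For any other pair, it gives $f_i(x;\omega-\omega^*)\le\beta^4\rho$. By (10),
$$
\|\omega-\omega^*\|_\infty\le\beta^5\rho=\beta^{10}/\sqrt{\delta T}\le\sqrt{\beta^{21}/(\delta T)}.
$$
In particular, the sublevel set $\{\Phi\le\Phi(\omega^*)\}$ is bounded. As $\Phi$ is lower semicontinuous on the closed set $\Omega$, a minimizer exists, and every minimizer obeys this bound.

*The size of $\beta$.* By Lemma 3, we may take $\nu=(2n(n+2))^{2^n}$. Then $\log_2\log_2\beta^{21}=O(n2^n\log n)$, so $\beta^{21}\le\exp_3(n+C\log n)$.

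For a conservative network, consider the polyhedron of conserved weight vectors with all entries at least $1$. It is nonempty and contains no line, so it has a vertex $w$. The reaction vectors have Euclidean norm at most $\sqrt8$, so Cramer's rule and Hadamard's inequality give $\|w\|_\infty\le3^n$. Every $x\in\mathbb X$ then satisfies $|x|\le w\cdot x_0\le n3^n$. Taking $\nu=n3^n+1$ gives $\beta^{21}\le2^{2^{Cn^2}}$. ∎
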